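# Private Distributed Empirical Risk Minimization With Randomly Assigned Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed empirical risk minimization (ERM) in dimension $m$ under $(\varepsilon,\delta)$-differential privacy (DP) with $\varepsilon\le 1$. The $N=nq$ samples are assigned to $n$ nodes once, at random and in secret, and an eavesdropper sees every message. We ask how many samples per node are needed to match centralized DP. For linear losses and a strongly convex regularizer, with $q\ge2$, $m$, $\varepsilon$ fixed and $\delta=n^{-a}$, $a>1$, we locate the threshold to within two samples. If $q<m/2$, every algorithm is worse than the centralized rate by a power of $n$. If $q\ge m/2+2$, a one-round algorithm attains that rate up to polylogarithmic factors. The algorithm needs each node to know the indices of its samples. Without indices, the squared error is $\Omega(\min\{1,m/(nq^2\ln n)\})$ for every $q$, provided that $\delta$ is small and $m$ is at least a constant multiple of $\ln N$. With indices, $q=\tilde{\mathcal O}(m^2)$ gives the centralized rate, up to logarithms, for all convex Lipschitz losses.

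**Keywords:** Distributed optimization; differential privacy; lower bounds; random data assignment.

## 1 Introduction

Let a dataset $D=(\xi_1,\dots,\xi_N)$ be split among $n\ge 2$ nodes with $q=N/n$ samples each. The nodes seek a solution $x^*$ of

$$\min_{x\in\mathbb R^m}\Big\{F(x):=\frac1N\sum_{j=1}^N l(x,\xi_j)+h(x)\Big\},\tag{1}$$

where $l$ is a loss and $h$ is a regularizer. The messages they exchange must jointly satisfy DP.

For strongly convex problems, a trusted curator attains squared error of order $m/(N\varepsilon)^2$, up to logarithms, and this is optimal [2]. Nodes that protect their data separately lose a factor of $n$. Liu, Johansson and Shi [1] proposed to recover this factor by activating a fraction $\iota\propto1/n$ of the nodes at each step. They derived the bound $\mathcal O(m\iota^2/(q\varepsilon)^2)$, with $\delta$ an unspecified constant.

An eavesdropper, however, sees which nodes are active. What it may not know is which node holds a given sample, and in the experiments of [1] the samples are indeed assigned at random. This work asks whether one secret random assignment can pay for the missing factor of $n$.

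### 1.1 Related work

When DP must hold for every fixed assignment, the lower bound $\tilde\Omega(m/(nq^2\varepsilon^2))$ was proved in [3] for compositional algorithms. It was proved in [4] for all algorithms when $\varepsilon=\tilde{\mathcal O}(n^{-1/2})$. Neither result applies to a secret assignment. Shared secret seeds give the centralized rate [5], but our nodes have none.

The case $q=1$ is a form of the shuffle model [6–9]. There, the optimal squared error for the mean is $\Theta(n^{-1-2/(m+2)})$ for fixed $m,\varepsilon,\delta$, if all users apply the same randomizer once [8,10]. For larger batches, limits on shuffling are known for gradient methods with Gaussian noise [11,12]. We are not aware of earlier bounds for general algorithms with $q>1$.

Several ideas below come from earlier work. Fischer and Wright [13] used a random deal of cards as a source of secrecy. Our lower bounds use the independence of inputs given a transcript [14,15], a van Trees argument [16], and an information version of the fact that a shuffler is worth at most $\ln n$ in $\varepsilon$ [7]. Hiding a node among similar ones goes back to [8,9]. Lemma 3 combines soft covering [17] with sequential exposure as in [18]. Lemma 4 adapts the analysis of anonymous summation in [19,20]. Private cutting-plane methods appear in [21].

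### 1.2 Contribution

Theorem 1 bounds the error of every interactive algorithm from below. The secret assignment can improve on $m/(nq^2)$ by at most $n^{2q/m}$, up to logarithms.

Theorem 2 shows that algorithms which ignore sample indices gain at most $\ln n$ over $m/(nq^2)$, however large $q$ is. The algorithm of [1] belongs to this class.

Theorem 3 nearly attains the exponent of Theorem 1 for linear losses and fixed $q,m$. Every index receives a *public* random mask, and each node adds the masks of the indices it holds. This places the threshold for the centralized rate between $m/2$ and $m/2+2$.

Theorem 4 gives a modular variant with absolute constants. It handles non-smooth losses at the price of a larger $q$.

**Table 1.** Squared error for strongly convex problems, without logarithmic factors and for constant $\varepsilon$. The lower bounds assume small $\delta$ and $m\le nq^2$.

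| | Assignment | Scope | Squared error |
|---|---|---|---|
| [3] | fixed | compositional algorithms | $\Theta(m/(nq^2))$ |
| Theorem 1 | secret | all algorithms, $q\le m$ | $\Omega(n^{-2q/m}\,m/(nq^2))$ |
| Theorem 2 | secret | index-blind, $m\gtrsim\ln N$ | $\Omega(m/(nq^2))$ |
| Corollary 1 | secret | linear losses, fixed $q\ge2$ and $m$ | $\mathcal O(n^{-1-\min\{1,2(q-1)/(m+2)\}})$ |
| Corollary 3 | secret | Lipschitz losses, $q\gtrsim m^2$ | $\mathcal O(m/(nq)^2)$ |

### 1.3 Outline

Section 2 fixes the model. Section 3 states the results, Section 4 proves the theorems, and Section 5 concludes. The lemmas and corollaries are proved in the appendices.

## 2 Preliminaries

### 2.1 Basic setup

**Assumption 1.** i) Each $l(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathbb R^m$. ii) $h$ is proper, closed and convex. Either it is $\mu$-strongly convex with $\mu>0$ (the strongly convex case), or its domain has diameter at most $2R$ (the convex case).

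The *linear loss* is $l(x,\xi)=-L\langle\xi,x\rangle$ with $\|\xi\|\le1$. We write $\bar\xi=N^{-1}\sum_j\xi_j$ and $[k]=\{1,\dots,k\}$.

The assignment $P:[N]\to[n]$ is uniform among maps that give $q$ indices to each node, and is independent of $D$. Node $i$ receives the pairs $(j,\xi_j)$ for $j\in B_i:=P^{-1}(i)$. The dataset itself is arbitrary.

An *algorithm* has finitely many steps. At each step, a node determined by the earlier messages broadcasts a function of its input, its private randomness and those messages. The output $\hat x$ is a function of the transcript $\Pi$ of all messages. This covers public randomness, random activation and gossip on any graph.

An algorithm is *index-blind* if each node uses its input only through the multiset of its samples.

### 2.2 Threat model and DP

The attacker observes $\Pi$, including the senders, but not $P$. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.

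**Definition 1.** An algorithm is $(\varepsilon,\delta)$-DP if, for all $D,D'$ that differ in one entry and all events $O$,

$$\Pr[\Pi\in O\mid D]\le e^\varepsilon\Pr[\Pi\in O\mid D']+\delta .$$

The probability is over $P$ and the randomness of the nodes.

DP for every fixed assignment implies Definition 1. Our lower bounds therefore hold under that requirement too.

### 2.3 Information inequalities

Information is measured in nats, and $\mathsf h$ denotes differential entropy. We use the following standard facts [22].

- **(F1)** If $W\sim\mathcal N(0,I_m)$, then $\mathbb E\|W-\mathbb E[W|Y]\|^2\ge m\,e^{-2I(W;Y)/m}$.
- **(F2)** If the $W_i$ are independent, then $\sum_iI(W_i;Y)\le I(W;Y)\le\sum_iI(W_i;Y|W_{-i})$.
- **(F3)** If $Z\sim\mathcal N(0,\Sigma)$ is independent of $Y$, then $\frac{d}{ds}\mathsf h(Y+\sqrt sZ)=\frac12\operatorname{tr}(\Sigma J_s)$. Here $J_s$ is the Fisher information matrix of $Y+\sqrt sZ$. Adding an independent vector does not increase this matrix.

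## 3 Lower bounds and algorithms

### 3.1 Lower bounds

Set

$$\kappa=\ln n+3,\qquad\Phi=\min\Big\{1,\frac{m}{nq^2\ln n}\Big\}.$$

Both theorems below concern the linear loss, and $c>0$ is an absolute constant.

**Theorem 1.** Suppose $N\ge20$, $q\le m$ and $\delta\le1/(10m\ln N)$. Let $h=\mu\|\cdot\|^2/2$. For every $(\varepsilon,\delta)$-DP algorithm there is a dataset with

$$\mathbb E\|\hat x-x^*\|^2\ge c\,\frac{L^2}{\mu^2}\,\min\Big\{1,\frac m{\ln N}\Big\}\,n^{-2q/m}\,\Phi .$$

**Theorem 2.** Suppose $N\ge20$, $m\ge\max\{\ln N,64\kappa\}$ and $\delta\le1/(10m\ln N)$. Consider an $(\varepsilon,\delta)$-DP algorithm, and suppose that it is index-blind or that $q\le m/(64\kappa)$.

i) If $h=\mu\|\cdot\|^2/2$, some dataset has $\mathbb E\|\hat x-x^*\|^2\ge cL^2\Phi/\mu^2$.

ii) If $h$ is the indicator of the centered ball of radius $R$, some dataset has $\mathbb E[F(\hat x)-F(x^*)]\ge cLR\sqrt\Phi$.

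**Remark 1.** Theorem 2 applies to the algorithm of [1] for every sampling ratio, step size and noise level. It does not formally contradict [1], where $\delta$ is a constant. It shows that, for $\delta$ and $m$ as above with $m\le nq^2$, that algorithm cannot attain $\mathcal O(m/(N\varepsilon)^2)$ when $n\varepsilon^2\gg\ln n$.

### 3.2 Private averaging with public masks

Algorithm 1 estimates $\bar\xi$ for samples in the unit ball. The sum of all masks is public and can be subtracted. The sum at any one node is hidden, because its indices are.

**Algorithm 1** (real masks)

**Input:** $\Lambda=C_0\ln(2n/\delta)$, $b=\Lambda^2/\varepsilon$, $\tau=b^2$, $H=b^{2mq+4}$ and $\alpha=\min\{\frac12,\frac{q-1}{m+2}\}$.

1. If $n\le2\lceil b^2\rceil$, output $\hat\xi=0$ and stop.
2. Publish independent masks $r_1,\dots,r_N\sim\mathcal N(0,\tau^2I_m)$.
3. Each node $i$ privately draws $E_i\sim\mathrm{Exp}(1)$ and $Z_i\sim\mathcal N(0,I_m)$, and sets
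$$\varsigma_i=\tau\min\Big\{1,\ \frac{H}{nE_i}\exp\Big(\sum_{j\in B_i}\frac{\|r_j\|^2}{2\tau^2}\Big)\Big\}^{\alpha}.$$
4. Each node $i$ publishes $Y_i=\sum_{j\in B_i}(\xi_j+r_j)+\varsigma_iZ_i$.

**Output:** $\hat\xi=(\sum_iY_i-\sum_jr_j)/N$.

Most nodes add noise of order $n^{-\alpha}$, up to logarithms. A few add much more, either by chance or because their masks are unusual.

**Theorem 3.** For all $q\ge2$ and $m\ge1$ there are constants $C_0,C$, depending only on $q$ and $m$, such that Algorithm 1 is $(\varepsilon,\delta)$-DP and

$$\mathbb E\|\hat\xi-\bar\xi\|^2\le\Big(\frac{C\ln(2n/\delta)}{\varepsilon}\Big)^{C}n^{-1-2\alpha}.$$

### 3.3 Adaptive queries with modular masks

A *query* is a map $g$ from samples to a centered Euclidean ball of radius $L$. Its true answer is $\bar g=N^{-1}\sum_jg(\xi_j)$. Algorithm 2 answers $T$ queries whose dimensions are fixed in advance and sum to $d$. Each query is a function of the earlier answers.

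**Algorithm 2** (modular masks)

**Input:** $M=4N^2$ and $\sigma^2=18L^2T\ln(2/\delta)/\varepsilon^2$. For each query $g$:

1. Publish fresh masks $r_1,\dots,r_N$ with independent uniform entries in $\mathbb Z_M$.
2. The holder of sample $j$ rounds each entry of $Ng(\xi_j)/L$ toward zero to obtain $v_j$.
3. Node 1 draws $\nu\sim\mathcal N(0,\sigma^2I)$ and rounds $N\nu/L$ to the nearest integer vector $z_1$. The other nodes set $z_i=0$.
4. Each node $i$ publishes $Y_i=\sum_{j\in B_i}(v_j+r_j)+z_i \bmod M$.
5. The answer $\hat g$ is $L/N^2$ times the representative of $\sum_iY_i-\sum_jr_j$ with entries in $[-M/2,M/2)$.

**Theorem 4.** Algorithm 2 is $(\varepsilon,\delta)$-DP if

$$(q-2)\ln n\ge4d\ln(2N)+4\ln(4/\delta).\tag{2}$$

### 3.4 Privacy–utility tradeoff

Let $\mathcal E^*$ be the minimax value of $\mathbb E\|\hat x-x^*\|^2$ over $(\varepsilon,\delta)$-DP algorithms, for the linear loss and the worst $\mu$-strongly convex $h$.

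**Corollary 1.** Fix $q\ge2$, $m$, $\varepsilon$, $L$, $\mu$ and $a>1$, and let $\delta=n^{-a}$. As $n\to\infty$, up to polylogarithmic factors,

$$n^{-1-\min\{1,\,2q/m\}}\ \lesssim\ \mathcal E^*\ \lesssim\ n^{-1-\min\{1,\,2(q-1)/(m+2)\}} .$$

Thus the centralized rate $n^{-2}$ is missed by a power of $n$ if $q<m/2$. It is attained up to polylogarithmic factors if $q\ge m/2+2$.

The constants in the next two results are absolute.

**Corollary 2.** Consider the linear loss with any $\mu$-strongly convex $h$. If (2) holds with $d=m$, some $(\varepsilon,\delta)$-DP algorithm achieves

$$\mathbb E\|\hat x-x^*\|^2=\mathcal O\Big(\frac{mL^2\ln(2/\delta)}{\mu^2N^2\varepsilon^2}\Big).$$

**Corollary 3.** Suppose Assumption 1 holds and $(q-2)\ln n\ge C(m^2\ln^2N+\ln(2/\delta))$ for a large enough constant $C$. Put $\Psi=m\ln^4(N)\ln(2/\delta)/(N\varepsilon)^2$. Some $(\varepsilon,\delta)$-DP algorithm achieves

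- $\mathbb E\|\hat x-x^*\|^2=\mathcal O(L^2\Psi/\mu^2)$ in the strongly convex case;
- $\mathbb E[F(\hat x)-F(x^*)]=\mathcal O(LR\sqrt\Psi)$ in the convex case.

## 4 Proofs of main results

### 4.1 Proofs of Theorems 1 and 2

We draw the dataset at random. Fix an integer $K\le N$ and $u\in[0,K]$, and put $s^2=1/(50\max\{m,\ln N\})$. With independent $\Theta,G_1,\dots,G_K\sim\mathcal N(0,I_m)$, let

$$X_j=s\big(\sqrt{u/K}\,\Theta+G_j\big),\qquad \bar X=\frac1N\sum_{j\le K}X_j,\qquad V:=\mathbb E\|\bar X\|^2=\frac{s^2mK(1+u)}{N^2}.$$

For $j\le K$, obtain $\xi_j$ by projecting $X_j$ onto the unit ball and rounding to an $N^{-4}$-net of the ball with at most $(3N^4)^m$ points. For $j>K$, set $\xi_j=0$.

Each coordinate of $X_j$ has variance at most $2s^2$. The tail bound $\Pr[\|G_1\|\ge\sqrt m+t]\le e^{-t^2/2}$ then gives $\mathbb E(\|X_j\|-1)_+^2\le N^{-8}$. Hence

$$\big(\mathbb E\|\bar\xi-\bar X\|^2\big)^{1/2}\le2N^{-4}.\tag{3}$$

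Let $P_K$ be the restriction of $P$ to $[K]$, and define

$$W=K^{-1/2}\sum_{j\le K}G_j,\qquad U=\mathbb E[W\mid\Pi,\Theta,P_K],\qquad\lambda=\mathbb E\|W-U\|^2/m .$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** If $N\ge 20$ and $\delta\le1/(10m\ln N)$, then $I(G_1,\dots,G_K;\Pi\mid\Theta,P_K)\le K\kappa$.

**Lemma 2.** $\mathbb E\|\bar X-\mathbb E[\bar X|\Pi]\|^2\ge V\lambda/(1+u(1-\lambda))$.

**Splitting over nodes.** Suppose $K=N$ or the algorithm is index-blind. Given $(\Theta,P_K)$, each node then acts only on its own vectors $G_j$ and its private randomness. These are independent across nodes. They remain independent given $\Pi$, because each message constrains only the variables of its sender.

Let $k_i=|B_i\cap[K]|$, and let $W_i=k_i^{-1/2}\sum_{j\in B_i\cap[K]}G_j$ when $k_i>0$. Let $I_i$ denote $I(W_i;\Pi|\Theta)$ at the realized value of $P_K$. The conditional variances add, so (F1), (F2) and Lemma 1 give

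$$\lambda\ge\mathbb E\sum_i\frac{k_i}Ke^{-2I_i/m},\qquad\mathbb E\sum_iI_i\le K\kappa.\tag{4}$$

If $K=N$, then $k_i=q$, and Jensen's inequality yields

$$\lambda\ge e^{-2q\kappa/m}\ge1-2q\kappa/m.\tag{5}$$

**Proof of Theorem 1.** Take $K=u=N$. Then $V\ge\min\{1,m/\ln N\}/50$. Since $q\le m$, (5) gives $\lambda\ge e^{-6}n^{-2q/m}$.

The bound of Lemma 2 is therefore at least $e^{-6}/(100N^3\ln N)$, which exceeds $16N^{-8}$ for $N\ge20$. By (3), every estimator of $\bar\xi$ has mean squared error at least a quarter of that bound. By (5), this is at least

$$\frac{V}{4}\cdot\frac{e^{-6}n^{-2q/m}}{1+2nq^2\kappa/m}.$$

The theorem follows because $x^*=L\bar\xi/\mu$ and $\kappa\le6\ln n$. ∎

**Proof of Theorem 2.** We first choose $K$ and $u$ so that

$$V\ge\max\Big\{c\Phi,\frac1{50N^2}\Big\},\qquad\mathbb E\|\bar X-\mathbb E[\bar X|\Pi]\|^2\ge\frac V2.\tag{6}$$

Note that $s^2m=1/50$.

If $q\le m/(64\kappa)$, take $K=N$ and $u=\min\{N,m/(8q\kappa)\}$. By (5), $\lambda\ge31/32$ and $u(1-\lambda)\le1/4$. Also $V\ge u/(50N)$, so Lemma 2 gives (6).

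Otherwise the algorithm is index-blind. Take $k=\lfloor m/(64\kappa)\rfloor\ge1$, $K=nk$ and $u=0$. Then

$$\mathbb E\sum_i\frac{k_i^2}{K}=1+\frac{(K-1)(q-1)}{N-1}\le2k.$$

By Markov's inequality, the nodes with $k_i>8k$ carry expected total weight $\sum k_i/K$ at most $1/4$. Drop them from (4) and use $e^{-x}\ge1-x$ for the others. This gives $\lambda\ge3/4-16k\kappa/m\ge1/2$. Since $V=k/(50nq^2)$, (6) holds again.

By (6), the right side of (3) is at most $\sqrt V/16$, which proves i).

For ii), we may assume $\|\hat x\|\le R$. Then $F(\hat x)-F(x^*)=LR(\|\bar\xi\|-\langle\bar\xi,\hat x/R\rangle)$. The Gaussian Poincaré inequality gives $\mathbb E\|\bar X\|\ge\sqrt{V(1-1/m)}$. By (6),

$$\mathbb E\langle\bar X,\hat x/R\rangle\le\mathbb E\|\mathbb E[\bar X|\Pi]\|\le\sqrt{V/2}.$$

So the expected gap is at least $LR\sqrt V\big(\sqrt{1-1/m}-\sqrt{1/2}-1/8\big)\ge LR\sqrt V/8$. ∎

### 4.2 Proof of Theorem 3

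Here $C$ denotes constants that depend on $q$ and $m$ but not on $C_0$. We take $C_0$ large in terms of them.

Put $p=q-1$. Let $\psi$ be the density on a unit cube whose coordinates are independent with density $2\sin^2(\pi x)$ on $[0,1]$. The following lemma, proved in Appendix B, treats an idealized group of $k$ nodes.

**Lemma 3.** Let $u_{\ell,i}\in[0,1]^m$, for $\ell\in[p]$ and $i\in[k]$, be independent with density $\psi$. Let

$$y_i=\sum_{\ell=1}^pu_{\ell,i}+\sigma_i\tilde Z_i,\qquad\sigma_i=\min\{2i,k\}^{-\alpha},$$

with independent standard Gaussian vectors $\tilde Z_i$. Let $\mathcal C$ list the $p$ unordered sets $\{u_{\ell,1},\dots,u_{\ell,k}\}$. Let $f(\cdot|\mathcal C)$ be the conditional density of $y=(y_1,\dots,y_k)$, and let $f_v(\cdot|\mathcal C)$ be the density after adding $v$ to $y_k$. Then

$$\mathbb E\min\Big\{1,\frac{f_v(y|\mathcal C)}{f(y|\mathcal C)}\Big\}\ge1-C\|v\|\sqrt{1+\ln k}.$$

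Lemma 3 controls only total variation distance. To obtain a small $\delta$, we embed the node holding the changed sample in many independent groups of this kind.

If Step 1 stops the algorithm, both claims are immediate. So assume $n>2A$, where $A=\lceil b^2\rceil$.

**Accuracy.** Put $\beta=2\alpha(1-1/\Lambda)$. Then $1-\beta\ge1/\Lambda$ and $\min\{1,x\}^{2\alpha}\le x^\beta$. The exponent in Step 3 is half of a $\chi^2_{mq}$ variable, so

$$\mathbb E\varsigma_i^2\le\tau^2(H/n)^\beta\,\Gamma(1-\beta)\,(1-\beta)^{-mq/2}\le e\,\tau^2H\Lambda^{1+mq/2}n^{-2\alpha}.$$

The squared error has mean $mN^{-2}\sum_i\mathbb E\varsigma_i^2$, which gives the stated bound.

**Reduction to a shift.** Let $D,D'$ differ in entry 1, and put $v=\xi_1'-\xi_1$.

Generate $P$ as follows. Split $[N]$ at random into rows $0,\dots,p$ of size $n$, with index 1 in row 0. Match each row to the nodes by an independent uniform bijection. By symmetry, $P$ has the correct law.

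Condition on the rows, and on the bijection and masks of row 0. It suffices to prove DP under this conditioning. Rename the nodes so that node 1 holds index 1. The only difference between $D$ and $D'$ is now that $Y_1$ is shifted by $v$.

Call the vectors $\xi_j+r_j$ in rows $1,\dots,p$ *cards*. Let $w^i\in\mathbb R^{mp}$ stack the cards of node $i$, and let $r^i$ stack their masks. Define

$$\rho_i=\frac{\|r^i\|^2}{2\tau^2},\qquad\lambda_i=\frac Hne^{\rho_i},\qquad t_i=\frac{E_i}{\lambda_i}.$$

Under our conditioning, $\varsigma_i$ is a function of $t_i$, and

$$\varsigma_i\ge\tau\max\{1,t_i\}^{-\alpha}.\tag{7}$$

Given $P$, the pairs $(w^i,t_i)$ are independent, with density

$$(2\pi\tau^2)^{-mp/2}e^{-\rho_i}\lambda_ie^{-\lambda_it_i}=(2\pi\tau^2)^{-mp/2}\,\frac Hn\,e^{-\lambda_it_i}.\tag{8}$$

Let $\mathcal G$ be the event that $\rho_1$, $E_1$ and $\|Z_1\|^2$ are all at most $\Lambda$. Then $\Pr[\mathcal G]\ge1-\delta/2$. Put $k=\lceil t_1\rceil$ and $\bar t=t_1/(2\Lambda)$. On $\mathcal G$ we have $\ln k\le C\Lambda$.

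**One trial.** Fix $A$ disjoint pools among the nodes $2,\dots,n$, each of size $\lfloor(n-1)/A\rfloor\ge n/(4A)$. For each pool we run the following thought experiment with fresh randomness.

1. Draw $u\sim\psi$ on $[0,1]^{mp}$. Set $o=w^1-bu$ and $\Omega=o+[0,b]^{mp}$.
2. Accept each node $i$ of the pool independently with probability
$$2^{-mp}\,\psi\Big(\frac{w^i-o}{b}\Big)\min\{1,e^{\lambda_it_i-1}\}\,\mathbf 1\{t_i\le\bar t\}.\tag{9}$$
3. The trial *succeeds* if, for each $j\in[k-1]$, at least $j$ accepted nodes have $t_i\le j$. In that case *select* the $k-1$ accepted nodes with smallest $t_i$ and give them positions $1,\dots,k-1$ in increasing order. Also select node 1, with position $k$.
4. For the node $i$ in position $j$, split the noise $\varsigma_iZ_i$ into two independent centered Gaussian parts. The *hidden* part has covariance $b^2\sigma_j^2I$, and the other part is *exposed*. This is possible because (7) gives $\varsigma_i\ge b^2\sigma_j$.

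The side information $S$ of the trial consists of

- all masks, all $t_i$, the point $o$ and the accepted set;
- the indices and noise of all unselected nodes;
- the exposed parts of the noise.

It has the same law under $D$ and $D'$.

On $\mathcal G$, consider any stack of cards in $\Omega$, with any underlying samples. Its masks are within distance $Cb$ of $r^1$, so its value of $\rho$ is within $C\sqrt\Lambda/b$ of $\rho_1$. Its value of $\lambda$ therefore satisfies

$$\lambda\bar t\le1,\qquad|\lambda t_1-E_1|\le\gamma/2,\qquad\text{where }\gamma:=C\Lambda^{3/2}/b.\tag{10}$$

In particular, for such a stack the minimum in (9) equals $e^{\lambda t_i-1}$ whenever $t_i\le\bar t$.

**The likelihood ratio in one trial.** Suppose $\mathcal G$ holds and the trial succeeds. Given $S$, two things remain unknown: the hidden noise, and the arrangement of the selected cards among the selected nodes within each row. Since $\Omega$ is a product over rows, every arrangement keeps all selected stacks in $\Omega$.

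We compute the posterior weight of an arrangement by Bayes' rule. Each selected node contributes the density $\lambda_ie^{-\lambda_it_i}$ of $t_i$. Node 1 also contributes the density of $o$, and each of the others contributes (9). The weight is thus proportional to

$$e^{-\lambda_1t_1}\prod_{i\text{ selected}}\lambda_i\,\psi\Big(\frac{w^i-o}{b}\Big),$$

with $\lambda_i$ and $w^i$ evaluated at that arrangement.

The product factors over individual cards, so it is the same for all arrangements. By (10), any two weights are within a factor $e^\gamma$.

From each selected message subtract the row-0 term, the exposed noise and the sum of the $p$ blocks of $o$, and divide by $b$. Call the result $y$. Let $\mathcal C$ list the selected cards by row, shifted by $o$ and divided by $b$.

With equal weights, $y$ would have density $f(\cdot|\mathcal C)$ under $D$ and $f_{v/b}(\cdot|\mathcal C)$ under $D'$. The unselected messages are the same functions of $S$ in both cases. Hence the likelihood ratio of $D'$ to $D$ at $(S,\Pi)$ is at least

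$$X:=e^{-\gamma}\min\Big\{1,\frac{f_{v/b}(y|\mathcal C)}{f(y|\mathcal C)}\Big\}.$$

Set $X=0$ if $\mathcal G$ or the trial fails. For every event $O$ we obtain

$$\Pr[\Pi\in O\mid D']\ge\mathbb E\big[X\,\mathbf 1\{\Pi\in O\}\mid D\big].\tag{11}$$

**The mean of $X$.** Work under $D$. Condition on any value of $\mathcal F=(P,r^1,E_1,Z_1)$ for which $\mathcal G$ holds.

Multiply (8) by (9). For a node of the pool, the joint density of acceptance, of $u^i=(w^i-o)/b$ and of $t_i$ is

$$\frac{H}{en}\,(\sqrt{8\pi}\,b)^{-mp}\,\psi(u^i)\,\mathbf 1\{t_i\le\bar t\}.\tag{12}$$

This does not depend on $o$.

For $j\le k-1$ we have $\min\{j,\bar t\}\ge j/(2\Lambda)$. By (12) and the choice of $H$, the number of accepted nodes with $t_i\le j$ is binomial with mean at least $bj$. By the Chernoff bound, the trial fails with probability at most $\sum_{j\ge1}e^{-bj/8}\le C/b$.

Now condition also on the accepted nodes and their $t_i$, and suppose the trial succeeds. By (12), the normalized stacks of the selected nodes, including the stack $u$ of node 1, are independent with density $\psi$. The hidden noise in positions $1,\dots,k-1$, divided by $b$, is exactly as in Lemma 3.

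Given $Z_1$, the hidden noise of node 1 divided by $b\sigma_k$ has law $\mathcal N(\eta Z_1,(1-\eta^2)I)$, where $\eta=b\sigma_k/\varsigma_1\le1/b$. By Pinsker's inequality, this law is within total variation $C\sqrt\Lambda/b$ of $\mathcal N(0,I)$.

Lemma 3, with a shift of norm at most $2/b$, now gives

$$\mathbb E[X\mid\mathcal F]\ge1-C\Lambda^{3/2}/b=1-C\varepsilon/\sqrt\Lambda\ge1-\varepsilon/4 .$$

**DP from many trials.** Let $\bar X$ be the average of $X$ over the $A$ trials. Given $\mathcal F$, these $A$ variables lie in $[0,1]$ and are independent, because the pools are disjoint. Hoeffding's inequality gives

$$\Pr[\bar X<1-\varepsilon/2]\le\delta/2+e^{-A\varepsilon^2/8}\le\delta.$$

Average (11) over the trials and use $1-\varepsilon/2\ge e^{-\varepsilon}$. This yields

$$\Pr[\Pi\in O\mid D']\ge e^{-\varepsilon}\big(\Pr[\Pi\in O\mid D]-\delta\big),$$

which is Definition 1. ∎

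### 4.3 Proof of Theorem 4

The following lemma is proved in Appendix C.

**Lemma 4.** Let $q\ge 2$, and let $w_1,\dots,w_N$ be independent and uniform in a finite abelian group $\mathbb G$, independent of $P$. Suppose $\vartheta:=|\mathbb G|\,n^{-(q-2)/2}\le1$. Put $S_i=\sum_{j\in B_i}w_j$. Given $w$, let $S'\in\mathbb G^n$ be uniform subject to $\sum_iS_i'=\sum_jw_j$. Then $(w,S)$ and $(w,S')$ are within total variation $\sqrt\vartheta/2$.

**DP of the answers.** Each answer is a function of $(L/N)\sum_jv_j+\nu$, a Gaussian mechanism with sensitivity $2L$. By [23], $T$ adaptive mechanisms of this kind are $(\varrho+2\sqrt{\varrho\ln(2/\delta)},\,\delta/2)$-DP with $\varrho=2L^2T/\sigma^2$. For our $\sigma$, the sequence of answers is therefore $(\varepsilon,\delta/2)$-DP.

**DP of the transcript.** Fix the dataset and all noise vectors. This fixes the answers, the queries and the $v_j$, none of which depends on $P$ or on the masks.

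Stack the $T$ rounds. The vectors $w_j=v_j+r_j$ are then independent and uniform in $\mathbb G=\mathbb Z_M^d$, and (2) gives $\vartheta\le\delta^2/16$.

By Lemma 4, the transcript is within total variation $\delta/8$ of the following simulation. Draw uniform masks, and then draw uniform messages subject to decoding to the given answers. The simulation is a post-processing of the answers. So the transcript is DP with parameters $\varepsilon$ and $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

## 5 Conclusion

Against an eavesdropper, one secret random assignment gives the centralized rate, up to logarithms, if the nodes know the indices of their samples and hold enough of them. For linear losses in fixed dimension, the number needed lies between $m/2$ and $m/2+2$. Under the conditions of Theorem 2, index-blind methods gain at most a factor $\ln n$ over $m/(nq^2)$.

Two gaps remain. The exponents in Corollary 1 differ by $\mathcal O(1/m)$, and the power of the logarithm in Theorem 3 grows with $q$ and $m$. For non-smooth losses, we have only placed the threshold between $m/2$ and $\tilde{\mathcal O}(m^2)$.

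## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Fix $\Theta$ and all samples except $\xi_j$. Let $\pi_x=\Pr[\xi_j=x]$, let $Q_x$ be the law of $\Pi$ when $\xi_j=x$, and put $\bar Q=\sum_x\pi_xQ_x$.

DP gives $Q_x(O)\le e^\varepsilon\bar Q(O)+\delta$. For $O=\{dQ_x/d\bar Q>2e^\varepsilon\}$ this implies $Q_x(O)\le2\delta$. Also $dQ_x/d\bar Q\le1/\pi_x$. Therefore

$$I(\xi_j;\Pi\mid\xi_{-j},\Theta)\le\varepsilon+\ln2+2\delta m\ln(3N^4)\le3 .$$

The samples are independent given $\Theta$, and $\Pi$ depends on $G=(G_1,\dots,G_K)$ only through them. So (F2) gives $I(G;\Pi|\Theta)\le3K$. Finally, $P_K$ takes at most $n^K$ values, whence

$$I(G;\Pi|\Theta,P_K)\le I(G;\Pi,P_K|\Theta)\le3K+K\ln n.\qquad∎$$

**Lemma 2.** The vector $\bar X$ is a multiple of $Z=\sqrt u\,\Theta+W$, and $\mathbb E\|Z\|^2=m(1+u)$. Let $\hat Z=\mathbb E[Z|\Pi]$.

The Gaussian vector $\Theta-\sqrt u\,W$ is uncorrelated with every $X_j$, and hence independent of $\Pi$. Its conditional expectation given $(\Pi,\Theta,P_K)$ is $\Xi=\Theta-\sqrt u\,U$. It follows that $\mathbb E\langle\Xi,\hat Z\rangle=0$.

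Since $\mathbb E\langle\Theta,U\rangle=0$ and $\mathbb E\|U\|^2=m(1-\lambda)$, we have

$$\mathbb E\langle\Xi,\sqrt u\,\Theta+U-\hat Z\rangle=\sqrt u\,m\lambda,\qquad\mathbb E\|\Xi\|^2=m\big(1+u(1-\lambda)\big).$$

The vector $W-U$ is orthogonal to all functions of $(\Pi,\Theta,P_K)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|Z-\hat Z\|^2\ge m\lambda+\frac{um\lambda^2}{1+u(1-\lambda)}=\frac{m(1+u)\lambda}{1+u(1-\lambda)}.\qquad∎$$

## Appendix B. Proof of Lemma 3

Let $y'$ be defined like $y$, but with noise variances $\sigma_i^2/2$. We first bound $I(\mathcal C;y')$ and then convert this into a bound on Fisher information.

**Part i).** Let $\mathcal C_i$ list the unordered sets $\{u_{\ell,1},\dots,u_{\ell,i}\}$. The pair $(\mathcal C,y'_{>i})$ is a function of $\mathcal C_i$ and of the variables of positions above $i$. Those variables are independent of $(\mathcal C_i,y_i')$. The chain rule therefore gives

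$$I(\mathcal C;y')\le\sum_iI(\mathcal C,y'_{>i};y_i')\le\sum_iI(\mathcal C_i;y'_i).$$

For $\mathcal S\subseteq[p]$, let $g_{\mathcal S}$ be the density of $y_i'$ given $(u_{\ell,i})_{\ell\in\mathcal S}$.

The density of $y_i'$ given $\mathcal C_i$ is an average over the $i^p$ ways to choose one vector from each set. A fraction at most $i^{-|\mathcal S|}$ of these choices agree with the true one exactly in the rows $\mathcal S$. Averaging the term of such a choice over the vectors of positions below $i$ gives $g_{\mathcal S}$. By Jensen's inequality and $\ln(1+x)\le x$,

$$I(\mathcal C_i;y_i')\le\sum_{\mathcal S\ne\emptyset}i^{-|\mathcal S|}\,\mathbb E\frac{g_{\mathcal S}(y_i')}{g_\emptyset(y_i')}\le\sum_{\mathcal S\ne\emptyset}i^{-|\mathcal S|}\int\sup_u g_{\mathcal S}(z)\,dz .$$

The last step uses that $y_i'$ has marginal density $g_\emptyset$.

Each $g_{\mathcal S}$ is a product of $m$ translates of one log-concave density $g$, with shifts in $[0,p]$. Since $g$ is unimodal, the integral is at most $(1+p\max g)^m$. We have $\max g\le2$ if $\mathcal S\ne[p]$, and $\max g\le1/\sigma_i$ otherwise.

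Now $\sigma_i\ge(2i)^{-\alpha}$, $p-\alpha m\ge2\alpha$ and $2\alpha\le1$. Hence

$$I(\mathcal C_i;y_i')\le C\big(i^{-1}+i^{-p+\alpha m}\big)\le Ci^{-2\alpha}.$$

**Part ii).** Let $J_i=\mathbb E\|\nabla_{y_i}\ln f(y|\mathcal C)\|^2$. The vector $y$ is distributed as $y'$ plus Gaussian noise with variances $\sigma_i^2/2$. The density $2\sin^2(\pi x)$ has Fisher information $4\pi^2$. Applying (F3) with and without conditioning on $\mathcal C$ gives

$$\frac14\sum_i\sigma_i^2J_i\le\mathsf h(y|\mathcal C)-\mathsf h(y'|\mathcal C)\le I(\mathcal C;y')+\mathsf h(y)-\mathsf h(y')\le I(\mathcal C;y')+\pi^2m\sum_i\sigma_i^2 .$$

By Part i) and $\sigma_i\le i^{-\alpha}$, the right side is at most $C\sum_ii^{-2\alpha}\le Ck^{1-2\alpha}(1+\ln k)$.

The positions $i\ge k/2$ all have $\sigma_i=k^{-\alpha}$, so they are exchangeable and share the value $J_k$. There are at least $k/2$ of them. Thus $J_k\le C(1+\ln k)$.

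Finally,

$$1-\mathbb E\min\{1,f_v/f\}=\tfrac12\,\mathbb E\!\int|f_v-f|\le\tfrac12\|v\|\,\mathbb E\!\int\|\nabla_{y_k}f\|\le\tfrac12\|v\|\sqrt{J_k}.\qquad∎$$

## Appendix C. Proof of Lemma 4

Let $P'$ be an independent copy of $P$. Let $\chi$ be the number of components of the graph on $[n]$ with edges $\{P(j),P'(j)\}$, $j\in[N]$.

The homomorphism $w\mapsto S(P)-S(P')$ maps onto the vectors that sum to zero on each component, as one sees from a spanning forest. So $S(P)=S(P')$ with conditional probability $|\mathbb G|^{\chi-n}$. The chi-square divergence of $(w,S)$ from $(w,S')$ is therefore $\mathbb E|\mathbb G|^{\chi-1}-1$.

Consider a partition of $[n]$ into blocks of sizes $k_1,\dots,k_r$. These blocks can be the components only if each has the same preimage under $P$ and $P'$. That event has probability

$$\binom{N}{qk_1,\dots,qk_r}^{-1}\le\binom{n}{k_1,\dots,k_r}^{-q}.$$

Put $n_r=n(n-1)\cdots(n-r+2)$. Since $n!\ge n^{n/2}$, we have $n_r\ge n^{(r-1)/2}$. Each multinomial coefficient on the right is at least $n_r$, and there are $\binom{n-1}{r-1}\le n_r$ ordered lists of sizes. Hence

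$$\Pr[\chi=r]\le\frac1{r!}\sum_{k_1,\dots,k_r}\binom n{k_1,\dots,k_r}^{1-q}\le\frac{n^{-(r-1)(q-2)/2}}{r!}.$$

The divergence is thus at most $\sum_{r\ge2}\vartheta^{r-1}/r!\le\vartheta$. Total variation is at most half its square root. ∎

## Appendix D. Proofs of Corollaries 1 and 2

Given an estimate $\hat\xi$, let $\hat x$ minimize $-L\langle\hat\xi,x\rangle+h(x)$. Strong convexity gives $\|\hat x-x^*\|\le(L/\mu)\|\hat\xi-\bar\xi\|$.

For Corollary 1, the upper bound is Theorem 3. The lower bound for $q\le m/2$ is Theorem 1. For $q>m/2$, note that $\hat x$ is a centralized DP mechanism. By [2, Lemma 5.1], when $\delta=o(1/N)$ any such mechanism misses $\bar\xi$ by $\Omega(\min\{1,\sqrt m/(N\varepsilon)\})$ with probability at least $1/3$ on some dataset.

For Corollary 2, run Algorithm 2 with the single query $g(\xi)=L\xi$. Consider one coordinate. If $|z_1|<N^2$, there is no wrap-around, and

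$$|\hat g-\bar g-\nu/N|\le2L/N.\tag{13}$$

Otherwise $|\hat g-\bar g|\le3L\le3L|z_1|/N^2$. In both cases $|\hat g-\bar g|\le(3|\nu|+2L)/N$. Squaring and summing over coordinates gives the bound, and Theorem 4 gives DP. ∎

## Appendix E. Proof of Corollary 3

**Setup.** Let $x_0$ minimize $h$, and write $\Delta=F-F(x^*)$. In the strongly convex case put $R=L/\mu$, so that $\|x^*-x_0\|\le R$.

In both cases the compact convex set $\mathcal K_0=\{h\le h(x_0)+2LR\}$ contains $x^*$ and has diameter at most $4R$. On it, $\Delta\le6LR$. We may assume that it is not a point, and we measure volume in its affine hull.

We use $T_0=\lceil9m\ln N\rceil$ subgradient queries and at most $T_0$ scalar queries, padding with zero queries if needed. Then $d=(m+1)T_0$, so (2) holds and Theorem 4 gives DP.

For a large absolute constant $C'$, put

$$\omega=\frac{C'(\sigma\sqrt{\ln N}+L\sqrt m)}N=\mathcal O\Big(\frac{L\sqrt\Psi}{\ln N}\Big).$$

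If $\omega\ge L/2$, the output $x_0$ already meets the claim. Otherwise $m\le N^2$. By Gaussian tail bounds and (13), the following then hold with probability at least $1-N^{-2}$:

- no query wraps around;
- every scalar answer has error at most $\omega$;
- the subgradient query at each point $x_t$ satisfies $|\langle\hat g_t-\bar g_t,x_t-x^*\rangle|\le\omega\|x_t-x^*\|$.

The last item uses that $x_t$ is fixed before the noise of its query is drawn. The failure event contributes at most $16R^2/N^2$ to the squared error and $6LR/N^2$ to the gap. So assume that the three items hold.

**Cutting planes.** Let $x_t$ be the centroid of $\mathcal K_{t-1}$. It lies in the relative interior of $\mathcal K_0$, so $h$ restricted to $\mathcal K_0$ has a subgradient $h_t'$ there. Query a subgradient of $l(\cdot,\xi)$ at $x_t$ and set

$$\mathcal K_t=\{y\in\mathcal K_{t-1}:\langle\hat g_t+h_t',y-x_t\rangle<0\}.$$

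Stop if this set is empty.

A cut through the centroid keeps at most a fraction $1-1/e$ of the volume [24]. Since $(1-1/e)^{T_0}<N^{-3m}$, some point $y\in x^*+N^{-3}(\mathcal K_0-x^*)$ is removed at some step $t$. For this step,

$$F(x_t)-F(y)\le\langle\bar g_t-\hat g_t,x_t-y\rangle.$$

We always have $\|\hat g_t-\bar g_t\|\le3L\sqrt m$, and convexity gives $\Delta(y)\le6LR/N^3$. Hence

$$\Delta(x_t)\le\omega\|x_t-x^*\|+18\sqrt m\,LR/N^3\le\omega\|x_t-x^*\|+\omega R/N^2 .$$

In the convex case this gives $\Delta(x_t)\le5\omega R$. In the strongly convex case, $\|x-x^*\|\le\sqrt{2\Delta(x)/\mu}$ and $R/N^2\le\omega/\mu$. It follows that $\sqrt{\Delta(x_t)}\le2\omega/\sqrt\mu$.

**Selection.** Run a knockout tournament among the distinct points $x_t$. To compare $x$ with $x'$, query $(l(x,\xi)-l(x',\xi))/\|x-x'\|$ and keep the point with the smaller estimated objective.

The gap of the winner exceeds that of the loser by at most $\omega\|x-x'\|$. In the convex case, each round therefore raises the smallest gap by at most $4\omega R$. In the strongly convex case, $\|x-x'\|\le\sqrt{2/\mu}\,(\sqrt{\Delta(x)}+\sqrt{\Delta(x')})$. So each round raises the square root of the smallest gap by at most $\omega\sqrt{2/\mu}$.

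There are $\lceil\log_2T_0\rceil=\mathcal O(\ln N)$ rounds. The final winner $\hat x$ thus has $\Delta(\hat x)=\mathcal O(\omega R\ln N)$ in the convex case, and $\|\hat x-x^*\|=\mathcal O(\omega\ln N/\mu)$ in the strongly convex case. ∎
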